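# Multitask Learning with the Best Kernel in Hindsight: from Audited Confidence Bounds to Optimal Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask kernel methods share information between tasks through a notion of similarity that is fixed in advance. We show that a learner who chooses which task to query need not fix one. We first construct confidence bands from a kernel that is learned by auditing random tasks. The bands are valid without any similarity assumption, and their cost adapts to the best description of the tasks by an arbitrary kernel. We then turn to the multitask active learning problem of Sessa, Laforgue, Cesa-Bianchi and Krause. With $N$ tasks and $T\le N^3$ rounds, one polynomial-time algorithm has regret $\tilde O(\gamma'\sqrt{NT}+\gamma\sqrt{\gamma' T})$. Here $\gamma$ is the information gain of the kernel given to the learner, and $\gamma'$ is that of *any* kernel whose unit ball contains the tasks after a common shift. No incoherence, diversity or eigenvalue condition is needed. The bound is minimax optimal up to logarithms. When $N\ge\gamma^2$, the algorithm also matches the minimax regret of every individual kernel, up to logarithms and an additive $\sqrt{NT}$. Finally, we prove that choosing the task is essential: on a rank-one problem, every learner that spreads its queries evenly is worse by a factor $\tilde\Omega(N^{1/4})$.

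## 1 Introduction

Tasks can be related in many ways. They may be close to a common function, form clusters, share a few features, or vary slowly along a graph. They may also be smooth in a geometry on the actions that nobody has identified. Each of these structures leads to a different kernel, and the guarantees of a kernel method depend on choosing the right one.

Sessa et al. [1] study the first structure. Their $N$ tasks lie within distance $\epsilon$ of their average, in the norm of a known kernel. They derive confidence intervals for this model and propose a procedure for adapting to $\epsilon$. They also introduce an active protocol, in which the learner acts on all tasks but observes only one task of its choice. Two questions remain. First, can the learner adapt to the *kind* of similarity, beyond its scalar strength? If half of the tasks equal $f$ and the others equal $-f$, their guarantee is that of independent learning, although there is essentially one function to learn. Second, does choosing the task help? Their active regret bound is the same as their bound for tasks chosen by nature.

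In this work we answer both questions positively. Let $\varepsilon_r$ be the distance of the tasks from an $r$-dimensional affine space, measured in the most favorable RKHS norm (Definition 1). Our algorithm knows neither $r$, nor the space, nor the norm. For $T\le N^3$ its regret is
$$
\tilde O\Big(\min_{r\ge1}\big\{T\varepsilon_r+r\sqrt{NT}+\gamma_T\sqrt{rT}\big\}\Big),
$$
to be compared with $\gamma_T\sqrt{NT}$ for independent learning. Our contributions are as follows.

- We construct *audited confidence bands*. They are valid on every instance, and their query cost adapts to $\varepsilon_r$ (Theorem 1).
- We derive the regret bound (Theorem 2). It implies that the learner *competes with all kernels at once* (Corollary 1).
- We show that the bound is *minimax optimal* (Theorem 3). With enough tasks, it is also near-optimal for each kernel separately (Theorem 4).
- We prove a *polynomial separation* between the active and the online protocol (Theorem 5).

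For longer horizons our bound has an additional term of order $T^{2/3}$, which we have not been able to remove. It is absent when queries are not charged as actions.

**Related work.** Multitask kernels were introduced in [2]. They are used for bandits on a known task graph in [3] and, with nonlinear rewards, in [4]. Active choice of tasks or contexts is studied in [1, 5, 6], with the kernel or the features given. For a single task, adapting to an unknown kernel is in general impossible without a loss in cumulative regret [7]. With many tasks, a kernel can be learned when it is a sparse combination from a known dictionary [8, 9], or when the tasks are drawn from a Gaussian process [10]. We allow every kernel and arbitrary tasks.

The closest rates concern linear tasks in $\mathbb R^d$ of exact rank $r$, played in parallel. In our notation, Yang et al. [11] prove the lower bound $r\sqrt{NT}+d\sqrt{rT}$. It is nearly attained in [12] for ellipsoidal action sets and well-conditioned tasks. Without such conditions, the inefficient algorithm of [13] has regret $\tilde O(\sqrt{drNT}+d\sqrt{rT})$. Task diversity is removed in [14] for sequentially arriving tasks, at a larger rate. These protocols differ from ours. In the active protocol we attain $r\sqrt{NT}+d\sqrt{rT}$ on every finite action set, with unknown and approximate rank.

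Our algorithm borrows two ideas. The first is to learn a task in full when the current features fail on it, as in lifelong learning [15] and adaptive matrix completion [16]. The second is to select rows and columns of a matrix greedily and to analyze them through a determinant, as in cross approximation [17, 18] and greedy reduced bases [19]. Our similarity measure is a variant of the max-norm [20], and bounding determinants by such norms is familiar from discrepancy theory [21]. Our contribution is a regularized pivoting argument that tolerates noise, approximation error and atypical tasks together, and loses no power of $r$ in the approximation error.

**Notation.** We write $[N]=\{1,\dots,N\}$. The RKHS norm of a kernel $k$ is $\|\cdot\|_k$, and $k[J]$ is its Gram matrix on a list $J$ of points, with repetitions allowed. Unmarked norms are Euclidean or operator norms. The letters $C,C_0,c_0$ denote positive universal constants, and $C$ may change from line to line.

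## 2 Confidence Bounds from a Learned Kernel

This section presents the model, the similarity measure and the confidence bands. Complete proofs are in the Appendix.

### 2.1 Multitask Regression and Task Similarity

The action set $\mathcal X$ has $K$ elements, and we put $q=\ln(3K)$. The tasks are unknown functions $f_1,\dots,f_N\colon\mathcal X\to\mathbb R$. A query $(i,x)$ returns $f_i(x)+\xi$, where the noises are i.i.d. and $1$-sub-Gaussian. The learner knows a nonzero *ambient kernel* $k_{\mathcal X}$ such that
$$
\|f_i\|_\infty\le1\quad\text{and}\quad\|f_i\|_{k_{\mathcal X}}\le1\qquad\text{for all }i\in[N].\tag{1}
$$
The ambient kernel may be crude, and its diagonal need not be bounded by $1$. In particular, a learner with no prior knowledge can take $k_{\mathcal X}(x,x')=K\,\mathbb 1\{x=x'\}$. For this kernel, the second condition in (1) follows from the first.

**Information gain.** Following [22], and in the spirit of the critical information gain of [23], let
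$$
\gamma_n(k)=\max\Big\{1,\ \max_{|J|=n}\tfrac12\ln\det(I+k[J])\Big\},\qquad
D_k(\eta)=\min\Big\{m\ge1:\ \max_{|J|=m}\det(I+\eta^{-2}k[J])\le2^m\Big\}.
$$
The function $D_k$ is finite and nonincreasing. We abbreviate $\gamma_T=\gamma_T(k_{\mathcal X})$ and $D=D_{k_{\mathcal X}}$.

**Regression weights.** Let $\kappa$ be a kernel with feature map $\phi$, and let $J=(x_1,\dots,x_m)$. Define
$$
\sigma^2_{\kappa,J}(x)=\min_{w\in\mathbb R^m}\Big\{\big\|\phi(x)-\textstyle\sum_jw_j\phi(x_j)\big\|^2+\|w\|^2\Big\},\qquad
(P_{\kappa,J}\,g)(x)=\sum_jw_{x,j}\,g(x_j),\tag{2}
$$
where $w_x$ is the minimizer. These are the usual posterior variance and ridge predictor with regularization $1$. Note that $\|w_x\|\le\sigma_{\kappa,J}(x)$. The next lemma collects standard properties of uncertainty sampling.

**Lemma 1.** *Let $k$ be a kernel with feature map $\phi$, and let $\eta\in(0,1]$. A greedy procedure finds $m<D_k(\eta)$ points $z_1,\dots,z_m$ and vectors $a_x\in\mathbb R^m$ such that, for all $x$,*
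$$
\|a_x\|\le1,\qquad\big\|\phi(x)-\textstyle\sum_ja_{x,j}\phi(z_j)\big\|\le\eta .
$$
*Moreover, $D_k(\eta)\le4\gamma_n(k)$ whenever $\eta^2\ge8\gamma_n(k)/n$.*

**Definition 1 (Task similarity).** For an integer $r\ge0$, let $\varepsilon_r$ be the minimum of $\frac1N\sum_i\|u_i\|$ over all decompositions
$$
f_i(x)=h_i(x)+\langle u_i,v_x\rangle,\tag{3}
$$
where $h_1,\dots,h_N$ lie in an affine subspace of $\mathbb R^{\mathcal X}$ of dimension at most $r$, and $u_i,v_x$ are vectors of a Euclidean space with $\|v_x\|\le1$.

The vectors may be taken in $\mathbb R^N$, so the minimum is attained by compactness. The features $v_x$ are arbitrary and need not be related to $k_{\mathcal X}$. Clearly $\varepsilon_{N-1}=0$. The definition covers the usual models, as the following examples show. In them, $k'$ is any kernel, not known to the learner.

- *Closeness to a common function.* If $k'(x,x)\le1$, then $\varepsilon_0\le\frac1N\sum_i\|f_i-f_0\|_{k'}$ for every $f_0$. This includes the model of [1], with the average deviation in place of the largest one.
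- *Clusters and shared features.* If there are $r+1$ distinct tasks, or if the tasks span $r$ dimensions, then $\varepsilon_r=0$.
- *Smoothness on a graph.* Take a connected task graph with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Suppose that $k'(x,x)\le1$ and $\sum_{i\sim j}\|f_i-f_j\|_{k'}^2\le E$. Keeping the first $r+1$ eigenvectors gives $\varepsilon_r\le\sqrt{E/(N\lambda_{r+2})}$.
- *An arbitrary kernel.* Apply Lemma 1 to $k'$, and take $h_i(x)=f_0(x)+\sum_ja_{x,j}(f_i-f_0)(z_j)$. This gives
$$
\frac1N\sum_i\|f_i-f_0\|_{k'}\le1\quad\Longrightarrow\quad\varepsilon_r\le\eta\ \text{ whenever }\ r+1\ge D_{k'}(\eta).\tag{4}
$$

### 2.2 Audited Confidence Bounds

Fix an accuracy $\rho\in\{\frac18,\frac1{16},\dots\}$ and $\delta\in(0,1)$. We build one band for each *scale* $\Delta\in\{1,\frac12,\dots,8\rho\}$.

Algorithm 1 maintains a kernel $\kappa$, initially zero, and a list $J$ of probe points. An *audit* learns a random task on all of $\mathcal X$ with the ambient kernel. It then checks whether $\kappa$ predicts that task from its values on $J$. If too many audits fail, one failing task becomes a new feature, and a point where it was mispredicted becomes a new probe. Otherwise, every task is measured on $J$ only.

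> **Algorithm 1: Audited band at scale $\Delta$.**
> For $s=1,2,4,\dots$, make the following *attempt*.
>
> 1. Let $z_1,\dots,z_m$ and $a_x$ be given by Lemma 1 for $k_{\mathcal X}$ and $\eta=\Delta/\sqrt s$. If the list is empty, add one point with weight zero. Put
> $$\ell=\Big\lceil5\ln\frac{Ns}{\rho\delta}\Big\rceil,\qquad A=\frac{3\ell\Delta}{\rho},\qquad n=\frac{4(\ell+1)\,\lceil s+\min\{m,sq\}\rceil}{\Delta^2}.$$
> An *audit* draws a task uniformly, queries it $n$ times at each $z_j$, and returns $\tilde f(x)=\sum_ja_{x,j}\bar y_j$. Here $\bar y_j$ is the sample mean at $z_j$.
> 2. Let $c$ be a pointwise median of $A$ audits. Set $\kappa=0$ and $J=\emptyset$.
> 3. While $|J|<s$:
>    - **Probe.** If $\sigma_{\kappa,J}(x)>10$ for some $x$, append $x$ to $J$.
>    - **Test.** Otherwise, run $A$ new audits. An audit *fails* if $g=\tilde f-c$ satisfies $|g(x)-P_{\kappa,J}\,g(x)|>10\Delta$ for some $x$.
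>      - If more than $6\ell$ audits fail, take the first failing $g$ and such an $x$. Add $\Delta^{-2}g(\cdot)g(\cdot)$ to $\kappa$, and append $x$ to $J$.
>      - Otherwise, query every task $\lceil4(\ell+1)\min\{|J|,q\}/\Delta^2\rceil$ times at each entry $x_j$ of $J$, obtaining sample means $\bar y_{i,j}$. With the weights in (2), **return**
>      $$\mu_i^\Delta(x)=c(x)+\textstyle\sum_jw_{x,j}\big(\bar y_{i,j}-c(x_j)\big).$$
> 4. If $|J|$ reaches $s$, *abort* the attempt.

To merge the scales, start from $\mu_i=0$. For $\Delta=1,\frac12,\dots,8\rho$, replace $\mu_i(x)$ by the point of $[\mu_i(x)\pm84\Delta]$ closest to $\mu_i^\Delta(x)$. We call the whole procedure $\texttt{Audit}(\rho,\delta)$. Its cost is expressed through
$$
\mathcal D(r,d)=Nr\min\{r,q\}+(r+1)\,d\,\min\{d,(r+1)q\}\ \le\ Nr^2+(r+1)d^2 .\tag{5}
$$

**Theorem 1 (Audited confidence bounds).** *Assume (1), and let $\Lambda_0=\ln(N/(\rho\delta))$. With probability at least $1-\delta$, the procedure $\texttt{Audit}(\rho,\delta)$ stops and the following statements hold.*

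*(a) At each scale $\Delta$, all but a fraction $8\rho/\Delta$ of the tasks satisfy $|\mu_i^\Delta(x)-f_i(x)|\le42\Delta$ for all $x\in\mathcal X$.*

*(b) The merged estimates satisfy $\frac1N\sum_i\|\mu_i-f_i\|_\infty\le C\rho\ln(1/\rho)$.*

*(c) For every $r$ with $\varepsilon_r\le\rho$, the number of queries is at most*
$$
C\Lambda_0^4\,\frac{\mathcal D(r,d_r)}{\rho^2},\qquad\text{where}\quad d_r=D\Big(\rho\big/\sqrt{C_0(r+1)\Lambda_0}\Big).
$$

Parts (a) and (b) assume nothing about similarity, which affects only the stopping time. In part (c), the ambient dimension $d_r$ is not multiplied by $N$. The right-hand side of (5) does not involve $K$, so a continuous domain can be discretized as finely as desired at no statistical cost.

The proof tracks the potential $\det(I+\kappa[J])$ by means of two lemmas.

**Lemma 2 (Growth).** *Let $J'$ be the list $J$ with $x$ appended, and let $\kappa'=\kappa+g(\cdot)g(\cdot)$ for some function $g$. Then*
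$$
\det(I+\kappa'[J'])\ \ge\ \Big(1+\sigma^2_{\kappa,J}(x)+\big(g(x)-P_{\kappa,J}\,g(x)\big)^2\Big)\det(I+\kappa[J]).
$$

**Lemma 3 (Ceiling).** *Let $M_{jl}=L_{jl}+\langle U_j,V_l\rangle$, where $L$ has rank at most $p$. Then*
$$
\det(I+M^\top M)\le(1+\|M\|^2)^p\prod_j(1+\|U_j\|^2)\prod_l(1+\|V_l\|^2).
$$

By Lemma 2, every extension of $J$ multiplies the potential by more than $100$. By Lemma 3, the decomposition (3) allows only a factor $48$ per extension, apart from a fixed factor $e^{\tilde O(r+1)}$. Hence there are only $\tilde O(r+1)$ extensions. The algorithm never searches for the decomposition, so no union bound over kernels is needed.

## 3 New Guarantees for Multitask Active Learning

We use the protocol of [1]. In round $t$, the learner picks an action $x_t^i$ for every task, picks one task $i_t$, and observes $f_{i_t}(x_t^{i_t})+\xi_t$. Its regret is
$$
R(T)=\sum_{t=1}^T\frac1N\sum_{i=1}^N\Big(\max_xf_i(x)-f_i(x_t^i)\Big).
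$$

### 3.1 Algorithm and Regret Guarantees

> **Algorithm 2: `MT-Audit`.** For $\rho=\frac18,\frac1{16},\dots$, run the following *phase*.
>
> 1. The default action of task $i$ is a maximizer of the estimate $\mu_i$ from the previous phase. In the first phase it is arbitrary.
> 2. Run $\texttt{Audit}(\rho,\rho\delta)$. To serve a query $(i,x)$, first play the default actions for $\lfloor1/(N\rho)\rfloor$ rounds and discard the feedback. Then play $x$ on task $i$ and the default actions elsewhere, and query task $i$.

The algorithm needs only $k_{\mathcal X}$ and $\delta$. It performs ridge regressions and searches over $\mathcal X$, so it runs in polynomial time. From now on, $\Lambda=\ln(8NT/\delta)$.

**Theorem 2.** *Assume (1), and write $\mathcal D_r=\mathcal D(r,\gamma_T)$. With probability at least $1-\delta$, for all $T$, the regret of `MT-Audit` satisfies*
$$
R(T)\le C\Lambda^3\min_{r\ge0}\Big\{T\varepsilon_r+\sqrt{\mathcal D_rT}+(\mathcal D_r/N)^{1/3}\,T^{2/3}\Big\}.
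$$
*The second term is at most $r\sqrt{NT}+\gamma_T\sqrt{(r+1)T}$. The third term is at most the second whenever $T\le N^2\mathcal D_r$, and in particular when $r\ge1$ and $T\le N^3$.*

The third term accounts for the cost $O(1/N)$ of playing a queried action. It disappears if queries are separate from actions, as in offline contextual optimization [5]. For fixed $N$ and very large $T$, it is worse than the $\sqrt T$ rate of [1]. However, the proof bounds the regret by an observable quantity. With a known horizon, the learner can therefore switch to any baseline once this quantity exceeds the baseline's guarantee. It then obtains the better of the two bounds up to a constant factor.

Combining Theorem 2 with (4) gives the result announced in the title.

**Corollary 1 (Best kernel in hindsight).** *Let $T\le N^3$. On the event of Theorem 2, the following holds for every kernel $k'$ and every function $f_0$ such that $\frac1N\sum_i\|f_i-f_0\|_{k'}\le1$. With $\gamma'=\gamma_{\lceil T/N\rceil}(k')$,*
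$$
R(T)\le C\Lambda^3\Big(\sqrt{NT\,\gamma'\min\{\gamma',q\}}+\gamma_T\sqrt{\gamma'T}\Big).
$$

The first term is the familiar bound for $N$ kernel bandits with $T/N$ queries each, when $k'$ and $f_0$ are known. The second term is the price of not knowing them, and it is dominated by the first when $N\ge\gamma_T^2$. For the tasks $\pm f$ of the introduction, the regret is $\tilde O(\sqrt{NT}+\gamma_T\sqrt T)$, instead of $\gamma_T\sqrt{NT}$.

### 3.2 Optimality

All our lower bounds use standard Gaussian noise. The first one extends the rate of [11] to active task selection and approximate rank. Let $\mathcal X_d=\bigcup_{m=1}^d\{\pm m^{-1/2}\}^m\times\{0\}^{d-m}$, equipped with the linear kernel. Then $\gamma_T=O(d\ln(2T))$.

**Theorem 3.** *Let $0\le r\le\min\{d,N-1\}$ and $\varepsilon\ge0$. For every learner, even one that knows $r$, $\varepsilon$ and $T$, there is an instance on $\mathcal X_d$ that satisfies (1) and $\varepsilon_r\le\varepsilon$, and on which*
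$$
\mathbb E\,R(T)\ge c_0\min\Big\{T,\ \ d\sqrt{NT},\ \ T\varepsilon+r\sqrt{NT}+d\sqrt{(r+1)T}\Big\}.
$$

For $T\le N^2d^2$, Theorem 2 matches this bound in all parameters, up to logarithms. The middle entry corresponds to the choice of rank $\min\{d,N-1\}$ in Theorem 2.

A worst-case bound does not show that the algorithm is good for a particular kernel. Let $R^*(k')$ be the minimax expected regret over instances with $\|f_i\|_{k'}\le1$ for all $i$, for learners that know $k'$ and $T$.

**Theorem 4 (Optimality for every kernel).** *Let $\gamma_T^2\le N$ and $T\le N^3$. On the event of Theorem 2, every kernel $k'$ whose unit ball contains the tasks satisfies*
$$
R(T)\le C\Lambda^3\sqrt q\,\big(R^*(k')+\sqrt{NT}\big).
$$

The kernel $K\,\mathbb 1\{x=x'\}$ has $\gamma_T=O(K\ln(2T))$. Thus, with $\tilde O(K^2)$ tasks, a learner that knows nothing is nearly minimax for all kernels at once.

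**Why an RKHS norm is needed.** Theorem 2 would be false if $\varepsilon_r$ measured entrywise error. Take $N=K^2$ and $T=\lfloor2^{-13}NK\rfloor$. Applied to the identity kernel, the proof of Theorem 4 forces regret $\Omega(T)$ on tasks that are multiples of indicators of single actions. By the Johnson–Lindenstrauss lemma, such tasks are entrywise within $\varepsilon$ of rank $O(q/\varepsilon^2)$. An entrywise version of Theorem 2 with $\varepsilon=\Lambda^{-4}$ would therefore give regret $o(T)$, a contradiction. This is the obstruction known from misspecified linear bandits [24].

## 4 Active versus Online Learning

The algorithm queries a few tasks heavily and the others lightly. The value of heavy tasks has been observed in meta-learning [25]. We show that an uneven allocation is necessary here, even with unlimited computation.

Let $T_i$ be the number of queries to task $i$. Call a learner *balanced* if $\mathbb E\sum_iT_i^2\le2T^2/N$ when all tasks are zero. Its actions may depend on the data in any way. For $T\ge N$, round-robin and uniform sampling are balanced.

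This covers the online protocol of [1] with uniformly random arrivals. Indeed, let $x_t^i$ be the action that an online algorithm would play if task $i$ arrived. Its expected online regret then equals $\mathbb E\,R(T)$.

**Theorem 5.** *Let $N=p^2$ for a prime $p\ge7$, and let $N^{3/2}\le T\le N^3$. There are a set of $2N^2$ unit vectors in $\mathbb R^N$ and a family of linear instances on it, all satisfying (1) and $\varepsilon_1=0$, such that:*

*(a) `MT-Audit` with $\delta=1/T$ has $\mathbb E\,R(T)\le C\sqrt{NT}\ln^4N$ on every instance of the family;*

*(b) every balanced learner has $\mathbb E\,R(T)\ge N^{1/4}\sqrt{NT}/30$ on some instance of the family.*

## 5 Future Directions

Three questions remain open. The first is whether the $T^{2/3}$ term can be removed. At very long horizons a task can only afford to explore its own nearly optimal actions, so full audits become too expensive. The second concerns small action sets. There the cost of learning the kernel in (5) is $\tilde O(r^2\gamma_T)$, and we do not know the optimal power of $r$. The third is whether RKHS balls can be replaced by general convex classes at a comparable price.

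On the practical side, we have not optimized the constants and report no experiments. An implementation should reuse data across attempts and scales.

---

# Supplementary Material

## A Confidence Bounds from a Learned Kernel

### A.1 Proofs of Lemmas 1–3

**Lemma 2.** Let $B=I+\kappa[J']$ and $\sigma=\sigma_{\kappa,J}(x)$. For $b=(-w,1)$, the quantity $b^\top Bb$ is one plus the objective in (2). Its minimum over $w$ is the Schur complement of $I+\kappa[J]$ in $B$. Hence
$$
\det B=(1+\sigma^2)\det(I+\kappa[J]).
$$
Now take $b=(-w_x,1)$, and let $\mathbf g$ be the vector of values of $g$ on $J'$. The determinant lemma and Cauchy–Schwarz give
$$
\frac{\det(B+\mathbf g\mathbf g^\top)}{\det B}=1+\mathbf g^\top B^{-1}\mathbf g\ge1+\frac{(b^\top\mathbf g)^2}{b^\top Bb}=1+\frac{(g(x)-P_{\kappa,J}\,g(x))^2}{1+\sigma^2}.
$$
Multiplying the two displays proves the claim. ∎

**Lemma 1.** Let $\kappa=k/\eta^2$. While some $x$ has $\sigma_{\kappa,J}(x)>1$, append it to $J$. By Lemma 2 with $g=0$, each step multiplies $\det(I+\kappa[J])$ by more than $2$. So there are fewer than $D_k(\eta)$ steps. At the end, (2) shows that $a_x=w_x$ has both required properties.

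For the last claim, let $m_0=\lceil3\gamma_n(k)\rceil\le4\gamma_n(k)$. Take any list $J$ of length $m_0$, and let $J^+$ repeat each entry $\lceil\eta^{-2}\rceil\le2\eta^{-2}$ times. Then $|J^+|\le n$, and
$$
\det(I+\eta^{-2}k[J])\le\det(I+k[J^+])\le e^{2\gamma_n(k)}\le2^{m_0}.\qquad∎
$$

**Lemma 3.** Let $U,V$ have rows $U_j,V_l$, and put $E=UV^\top$. By Weyl's inequality, the $(p+j)$-th singular value of $M$ is at most the $j$-th singular value of $E$. Thus
$$
\det(I+M^\top M)\le(1+\|M\|^2)^p\det(I+EE^\top).
$$
With $B=I+V^\top V\succeq I$, we have
$$
\det(I+EE^\top)\le\det(I+UBU^\top)=\det B\,\det(B^{-1}+U^\top U)\le\det(I+VV^\top)\det(I+UU^\top).
$$
Hadamard's inequality bounds each of the last two determinants by the product of its diagonal entries. ∎

### A.2 Proof of Theorem 1

We use two standard tail bounds. Let $Z_1,Z_2,\dots$ be sub-Gaussian with variance proxy $\nu$, not necessarily independent. Each of the inequalities
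$$
\sum_{j\le m}Z_j^2\le4(\ell+1)m\nu,\qquad\max_{j\le K}Z_j^2\le4(\ell+1)q\nu\tag{6}
$$
holds with probability at least $1-e^{-\ell}$. The first follows from $\mathbb Ee^{Z_j^2/(4\nu)}\le\sqrt2$ by the inequalities of Jensen and Markov. The second is a union bound.

The bound in (c) increases with $r$, so we let $r$ be the smallest integer with $\varepsilon_r\le\rho$. By (4) and $\varepsilon_{N-1}=0$,
$$
r+1\le\min\{N,D(\rho)\}.\tag{7}
$$
Fix a decomposition (3) with $\frac1N\sum_i\|u_i\|\le\rho$.

**The good event.** Consider one attempt, with parameters $(\Delta,s)$. An audit of task $i$ returns $\tilde f=f_i+b+Z$. By Lemma 1 and (1), the bias satisfies $\|b\|_\infty\le\Delta/\sqrt s$. The noise is $Z(x)=\langle a_x,\bar\xi\rangle$, where $\bar\xi\in\mathbb R^m$ collects the averaged noises. Each $\bar\xi_j$ and each $Z(x)$ has variance proxy $1/n$.

Call the audit *accurate* if the following two conditions hold:

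- $\sum_{x\in J}Z(x)^2\le\Delta^2$, where $J$ is the current list;
- $\|\bar\xi\|\le\Delta$ in the case $m\le sq$, and $\|Z\|_\infty\le\Delta/\sqrt s$ in the case $m>sq$.

The list $J$ is fixed before the audit and has at most $s$ entries. By (6), the audit is therefore accurate with probability at least $1-2e^{-\ell}$, given the past and the task. For an accurate audit, the error $\tilde f-f_i$ satisfies
$$
\|\tilde f-f_i\|_\infty\le2\Delta,\qquad\Big(\sum_{x\in J}(\tilde f-f_i)(x)^2\Big)^{1/2}\le2\Delta.\tag{8}
$$

At a test, let $\pi$ be the conditional probability, given the past, that one audit fails. We require the following events.

**(E1)** All audits are accurate. There are at most $(s+1)A$ audits.

**(E2)** Every test with $\pi\le\rho/\Delta$ returns, and no test with $\pi\ge4\rho/\Delta$ returns.

The number of failures in a test is binomial. Its mean is at most $3\ell$ in the first case and at least $12\ell$ in the second. By Chernoff's bounds, each of the at most $s$ tests violates (E2) with probability at most $e^{-\ell}$.

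**(E3)** Let $i_1,i_2,\dots$ be the tasks whose audits are added to $\kappa$ at tests with $\pi>\rho/\Delta$. For all $t$,
$$
\prod_{j\le t}(1+\|u_{i_j}\|/\Delta)\le2^te^\ell.
$$

Given the past and the pattern of failures in a test, the first failing audit is distributed as one audit conditioned on failing. So its task $i$ satisfies $\mathbb E\|u_i\|\le\rho/\pi<\Delta$. Multiply together the factors $(1+\|u_{i_j}\|/\Delta)/2$, using the factor $1$ at all other tests. The product is a nonnegative supermartingale. By Ville's inequality, (E3) fails with probability at most $e^{-\ell}$.

**(E4)** More than half of the audits in Step 2 draw a task with $\|u_i\|\le\Delta$.

Each audit does so with probability at least $7/8$, and $A\ge24\ell$. By Hoeffding's inequality, (E4) fails with probability at most $e^{-\ell}$.

**(E5)** If the attempt returns, then $\big|\sum_jw_{x,j}(\bar y_{i,j}-f_i(x_j))\big|\le10\Delta$ for all $i$ and $x$.

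At a test we have $\|w_x\|\le10$. If $|J|\le q$, use Cauchy–Schwarz and the first bound in (6). Otherwise use the second bound. In both cases the failure probability is at most $e^{-\ell}$ per task.

We now add up the failure probabilities. Put $y=Ns/(\rho\delta)\ge8$, so that $\ell\ge11$ and $13\ell\le e^{\ell/2}$. For one attempt, the total is at most
$$
\big(12s\ell/\rho+s+2+N\big)e^{-\ell}\le13\ell\,\frac{Ns}{\rho}\,e^{-\ell}\le\delta y\,e^{-\ell/2}\le\frac{\rho\delta}s .
$$
There are at most $1/(2\rho)$ scales, and $s$ runs over powers of two. Hence, with probability at least $1-\delta$, (E1)–(E5) hold in all attempts. We work on this event.

**Bounding the number of steps.** Suppose that an attempt aborts. It has then extended $J$ exactly $s$ times. Apply Lemma 2 with the zero function for a probe, and with $g/\Delta$ for a test. This gives
$$
\det(I+\kappa[J])>100^s.\tag{9}
$$

Let $g_j=f_{i_j}+b_j+Z_j-c$, for $j=1,\dots,t$ with $t\le s$, be the functions added to $\kappa$. Let $\bar\xi^{(j)}$ be their noise vectors. By (E2), the tasks $i_j$ are exactly those in (E3). We have $\kappa[J]=M^\top M$, where $M_{jx}=g_j(x)/\Delta$ and $x$ runs over the list $J$.

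By (8), we have $\|c\|_\infty\le3$ and $\|g_j\|_\infty\le6$. Since $\Delta\ge8\rho$,
$$
1+\|M\|^2\le1+36s^2/\Delta^2\le(s/\rho)^2 .
$$

Let $L_{jx}=(h_{i_j}(x)-c(x))/\Delta$. This matrix has rank at most $r+1$. With $e_j$ the standard basis of $\mathbb R^t$, we have $M_{jx}=L_{jx}+\langle U_j,V_x\rangle$ for
$$
U_j=\big(u_{i_j}/\Delta,\ e_j,\ U'_j\big),\qquad V_x=\big(v_x,\ (b_l(x)/\Delta)_{l\le t},\ V'_x\big),
$$
where
$$
(U'_j,V'_x)=\begin{cases}\big(\bar\xi^{(j)}/\Delta,\ a_x\big)&\text{if }m\le sq,\\[2pt] \big(e_j,\ (Z_l(x)/\Delta)_{l\le t}\big)&\text{if }m>sq.\end{cases}
$$
By (E1) and the bias bound, every block except $u_{i_j}/\Delta$ has norm at most $1$. Therefore
$$
1+\|V_x\|^2\le4,\qquad1+\|U_j\|^2\le3\,(1+\|u_{i_j}\|/\Delta)^2 .
$$
Lemma 3 and (E3) now give
$$
\det(I+\kappa[J])\le(s/\rho)^{2(r+1)}\cdot4^s\cdot3^t4^te^{2\ell}\le(s/\rho)^{2(r+1)}\,48^se^{2\ell}.\tag{10}
$$

Comparing (9) with (10), an attempt can abort only if
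$$
s<3(r+1)\ln(s/\rho)+3\ell\le21(r+1)(\ln s+\Lambda_0).
$$
By (7), $\ln(r+1)\le\Lambda_0$. Hence Algorithm 1 returns, and all its attempts satisfy
$$
s\le C_0(r+1)\Lambda_0,\qquad\ell\le C\Lambda_0.\tag{11}
$$

**Proof of (a).** Consider the test that returns, and write $P=P_{\kappa,J}$. Call task $i$ *bad* if $\|(I-P)(f_i-c)\|_\infty>32\Delta$. For an accurate audit, (8) and $\|w_x\|\le10$ give
$$
\|(I-P)(\tilde f-f_i)\|_\infty\le22\Delta.
$$
So every accurate audit of a bad task fails. It follows that $\pi$ is at least half the fraction of bad tasks. By (E2), this fraction is at most $8\rho/\Delta$. For every other task, (E5) gives $\|\mu_i^\Delta-f_i\|_\infty\le32\Delta+10\Delta$.

**Proof of (b).** Fix a task. Suppose that $\|\mu_i-f_i\|_\infty\le84\Delta$ just before scale $\Delta$. This is true for $\Delta=1$. Then $f_i(x)$ belongs to the interval onto which $\mu_i^\Delta(x)$ is projected. If the band at scale $\Delta$ covers $f_i$, the new error is therefore at most $42\Delta$, and the induction continues.

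If all bands cover $f_i$, the final error is at most $336\rho$. Otherwise, let $\Delta$ be the largest scale whose band does not cover $f_i$. The remaining updates move $\mu_i$ by at most $168\Delta$, so the final error is at most $252\Delta$. By (a), the average error is at most
$$
336\rho+\sum_\Delta252\Delta\cdot\frac{8\rho}\Delta\le2016\,\rho\log_2(1/\rho).
$$

**Proof of (c).** By (11), every attempt has $m\le d_r$. By (7) and $q\ge1$, we have $r+1\le\min\{d_r,(r+1)q\}$. Hence
$$
s+\min\{m,sq\}\le C\Lambda_0\min\{d_r,(r+1)q\}.
$$
The audits of one attempt use at most $(s+1)Amn$ queries, which is at most
$$
C\Lambda_0^3\,\frac{s\,d_r\min\{d_r,(r+1)q\}}{\rho\Delta}.
$$
The final measurements at scale $\Delta$ use at most
$$
C\Lambda_0^3\,\frac{N(r+1)\min\{r+1,q\}}{\Delta^2}
$$
queries. Summing the geometric series in $s$ and $\Delta$ proves (c) for $r\ge1$.

For $r=0$, we show that there are no final measurements. All the $h_i$ are equal to one function $h$, and $\|f_i-h\|_\infty\le\|u_i\|$. By (E4) and (8), $\|c-h\|_\infty\le3\Delta$. At the first test $P=0$, so an accurate audit can fail only if $\|u_i\|>5\Delta$. Thus
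$$
\pi\le\frac{\rho}{5\Delta}+2e^{-\ell}\le\frac\rho\Delta .
$$
By (E2), this test returns, with $J=\emptyset$. ∎

## B New Guarantees for Active Learning

### B.1 Proof of Theorem 2

The failure probabilities of the phases sum to less than $\delta$. We assume that the conclusions of Theorem 1 hold in all phases. Fix $T$ and $r$, and let $T_\rho$ be the number of rounds, among the first $T$, that belong to phase $\rho$.

A maximizer of $\mu_i$ has regret at most $2\|\mu_i-f_i\|_\infty$. By part (b) for the previous phase, the default actions of phase $\rho$ cost at most $C\rho\ln(1/\rho)$ per round. In the first phase this holds by (1).

Each served query adds at most $2/N$ to the regret. It ends a block of $1+\lfloor1/(N\rho)\rfloor\ge1/(N\rho)$ rounds, so the extra cost is at most $2\rho$ per round. This gives the observable bound
$$
R(T)\le C\sum_\rho T_\rho\,\rho\ln(1/\rho).\tag{12}
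$$

Put $W=\Lambda^4\mathcal D_r$. Let $\rho_*$ be the smallest power of two that is at least
$$
\max\Big\{\varepsilon_r,\ \sqrt{8C_0W/T},\ \big(W/(NT)\big)^{1/3}\Big\},
$$
where we take $C_0\ge1$. If $\rho_*>1/8$, the theorem follows from $R(T)\le2T$.

Otherwise, consider a phase with $\rho\ge\rho_*$. Since $\rho^2\ge1/T$, its logarithmic factor satisfies $\Lambda_0=\ln(N/(\rho^2\delta))\le\Lambda$. Since $W\ge\Lambda(r+1)\gamma_T$,
$$
\frac{\rho^2}{C_0(r+1)\Lambda_0}\ge\frac{8\gamma_T}T .
$$
Lemma 1 then gives $d_r\le4\gamma_T$. By part (c),
$$
T_\rho\le\frac{CW}{\rho^2}\Big(1+\frac1{N\rho}\Big).
$$
The phases with $\rho<\rho_*$ contribute at most $C\Lambda T\rho_*$ to (12). Altogether,
$$
R(T)\le C\Lambda\Big(\frac W{\rho_*}+\frac W{N\rho_*^2}+T\rho_*\Big)\le C\Lambda T\rho_* .
$$
This is the stated bound. The remaining claims follow from (5), and from $\mathcal D_r\ge N$ for $r\ge1$. ∎

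### B.2 Proof of Corollary 1

Let $\eta=\sqrt{8\gamma'N/T}$. If $\eta>1$, use $R(T)\le2T$. Otherwise, Lemma 1 gives $D_{k'}(\eta)\le4\gamma'$. By (4), $\varepsilon_r\le\eta$ for $r=\lfloor4\gamma'\rfloor\ge1$. Substituting this $r$ in Theorem 2 proves the claim. ∎

### B.3 Proof of Theorem 3

We use Assouad's method. Fix $1\le G\le N$, $1\le m\le d$ and $0<\tau\le\min\{1,\frac m2\sqrt{G/T}\}$. Split the tasks into $G$ groups, each of size at least $N/(2G)$. For $\omega\in\{\pm1\}^{G\times m}$, give every task of group $g$ the function $\langle\theta_g,\cdot\rangle$, where
$$
\theta_g=\frac{\tau}{\sqrt m}\,(\omega_{g1},\dots,\omega_{gm},0,\dots,0).
$$
The regret of an action $x$ on such a task is
$$
\tau-\langle\theta_g,x\rangle=\frac\tau2\|x-\theta_g/\tau\|^2\ge\frac\tau{2m}\,\#\{j\le m:x_j\omega_{gj}\le0\}.
$$
Let $W_{gj}$ be the fraction of pairs $(t,i)$, with $i$ in group $g$, for which $(x_t^i)_j\,\omega_{gj}\le0$. Then $R(T)$ is at least $\tau T/4$ times the average of the $W_{gj}$.

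Let $\omega'$ be $\omega$ with entry $(g,j)$ flipped, and let $\mathbb P_\omega$ be the law of the history. The chain rule gives
$$
\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})=\frac{2\tau^2}m\,\mathbb E_\omega\sum_t\mathbb 1\{i_t\in\text{group }g\}\,(x_t^{i_t})_j^2 .
$$
Actions are unit vectors. So the average of this divergence over $(g,j)$ is at most $2\tau^2T/(m^2G)\le1/2$, however the tasks are selected. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Moreover,
$$
\mathbb E_\omega W_{gj}+\mathbb E_{\omega'}W_{gj}\ge1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'}).
$$
Averaging over $\omega$, $g$ and $j$ shows that $\mathbb E_\omega R(T)\ge\tau T/16$ for some $\omega$.

We apply this with three choices, each time taking the largest permitted $\tau$. The first is omitted if $r=0$, and the third if $\varepsilon=0$.

| $(G,m)$ | Why $\varepsilon_r\le\varepsilon$ | Order of the lower bound |
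|---|---|---|
| $(N,r)$ | the tasks span at most $r$ dimensions | $\min\{T,\ r\sqrt{NT}\}$ |
| $(r+1,d)$ | there are at most $r+1$ distinct tasks | $\min\{T,\ d\sqrt{(r+1)T}\}$ |
| $(N,d)$, with $\tau\le\varepsilon$ | $\varepsilon_0\le\tau$ | $\min\{T,\ T\varepsilon,\ d\sqrt{NT}\}$ |

The largest entry of the last column is at least one third of the minimum in the theorem. ∎

### B.4 Proof of Theorem 4

Let $\phi_x$ be finite-dimensional features of $k'$, and put $n=2^{13}T/N$. As in [26], choose a distribution $\lambda$ on $\mathcal X$ that maximizes $\ln\det(I+nV)$, where $V=\sum_x\lambda_x\phi_x\phi_x^\top$. Put
$$
\Sigma=(I+nV)^{-1},\qquad\sigma^2=\max_x\phi_x^\top\Sigma\phi_x .
$$
By first-order optimality, $\phi_z^\top\Sigma\phi_z=\sigma^2$ for every $z$ in the support of $\lambda$. We may assume $\sigma>0$, since otherwise all tasks are zero. We compare both regrets with $T\sigma$.

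**Upper bound.** We have $n\sigma^2=\operatorname{tr}(nV\Sigma)$. So at most $2n\sigma^2$ eigenvalues of $nV$ exceed $1$. Let $\Pi$ project onto the remaining eigenspaces. Then $\Pi\preceq2\Sigma$, and hence $\|\Pi\phi_x\|\le\sqrt2\sigma$ for all $x$.

It follows that $\varepsilon_r\le\sqrt2\sigma$ for $r=\lfloor2n\sigma^2\rfloor+1$. Since $\gamma_T^2\le N$, we have $\mathcal D_r\le3Nrq$. Theorem 2 gives
$$
R(T)\le C\Lambda^3\sqrt q\,\big(T\sigma+\sqrt{NT}\big).\tag{13}
$$

**Lower bound.** For $z$ in the support of $\lambda$, let $g_z(x)=\phi_x^\top\Sigma\phi_z/\sigma$. Since $\Sigma^2\preceq\Sigma$ and $n\Sigma V\Sigma\preceq\Sigma$, we have
$$
\|g_z\|_{k'}\le1,\qquad\|g_z\|_\infty=g_z(z)=\sigma,\qquad\mathbb E_{z\sim\lambda}\,g_z(x)^2\le1/n\quad\text{for all }x.
$$
Draw the tasks independently as $f_i=\pm g_{z_i}$, with uniform signs and $z_i\sim\lambda$. For any fixed action $x_0$,
$$
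\mathbb E\max_xf_i(x)\ge\tfrac12\,\mathbb E\big[g_z(z)-g_z(x_0)\big]\ge\tfrac12\big(\sigma-n^{-1/2}\big).
$$

Fix a learner, and let $\mathbb P$ be the joint law of the tasks and the history. Put $n_0=32T/N$. We use two modified experiments. Under $\mathbb P_i$, queries to task $i$ after the first $\lfloor n_0\rfloor$ return pure noise. Under $\mathbb P_i^0$, all queries to task $i$ return pure noise.

By coupling, $\mathrm{TV}(\mathbb P,\mathbb P_i)\le\mathbb P(T_i>n_0)$. The average of the right-hand side over $i$ is at most $T/(Nn_0)=1/32$.

Under $\mathbb P_i^0$, the history is independent of $f_i$. The chain rule therefore gives
$$
\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i)\le\frac{n_0}{2n}=\frac1{512},\qquad\text{so}\qquad\mathrm{TV}(\mathbb P_i^0,\mathbb P_i)\le\frac1{32}.
$$

By the same independence, $f_i(x_t^i)$ has mean zero under $\mathbb P_i^0$. It takes values in $[-\sigma,\sigma]$. Under $\mathbb P$, we thus have $\frac1N\sum_i\mathbb Ef_i(x_t^i)\le2\sigma/16$. Consequently,
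$$
R^*(k')\ge T\Big(\frac{3\sigma}8-\frac1{2\sqrt n}\Big).
$$
This implies $T\sigma\le3R^*(k')+\sqrt{NT}$. Substituting into (13) completes the proof. ∎

## C Active versus Online Learning

### C.1 Proof of Theorem 5

**The instances.** We use the polynomial construction of [27]. Index the coordinates of $\mathbb R^N$ by $\mathbb F_p^2$. For each of the $N^2$ polynomials $h$ of degree at most $3$ over $\mathbb F_p$, let
$$
v_h=p^{-1/2}\sum_{a\in\mathbb F_p}e_{(a,h(a))}.
$$
These are unit vectors, and $0\le\langle v_h,v_{h'}\rangle\le3/p$ for $h\ne h'$.

Let $\mathcal X=\{\pm v_h\}_h$, and define $\tau\in(0,1]$ by $\tau^4=N^3/(1000T^2)$. The family consists of the zero instance and of the instances
$$
f_i(x)=\tau\omega_i\langle v_h,x\rangle,
$$
for all polynomials $h$ as above and all $\omega\in\{\pm1\}^N$.

**Proof of (a).** We have $\varepsilon_1=0$, $q=O(\ln N)$ and $\gamma_T=O(N\ln N)$. Hence $\mathcal D_1=O(N\ln^2N)$, and Theorem 2 gives the bound. The failure event adds at most $2$ to the expected regret.

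**Proof of (b).** Let $\mathbb P_0$ be the law of the history on the zero instance. Let $\mathbb P_h$ be its law for a given $h$ and uniform signs $\omega$. Put
$$
m_{i,t}=\tau\,\mathbb 1\{i_t=i\}\langle v_h,x_t^i\rangle,\qquad S_{i,t}=\sum_{t'\le t}m_{i,t'}\,y_{t'},\qquad Q_i=\sum_{t\le T}m_{i,t}^2,
$$
where $y_t$ is the observation in round $t$. The likelihood ratio is
$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_ie^{-Q_i/2}\cosh S_{i,T}.
$$
Under $\mathbb P_0$, each $S_{i,t}$ is a martingale, and $\mathbb E_0S_{i,T}^2=\mathbb E_0Q_i$. The inequality $\ln\cosh u\ge u^2/2-u^4/12$ then gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\frac1{12}\sum_i\mathbb E_0S_{i,T}^4 .
$$
The increments are conditionally Gaussian and $m_{i,t}$ is predictable. Therefore
$$
\mathbb E_0S_{i,T}^4=\sum_t\mathbb E_0\big[6S_{i,t-1}^2m_{i,t}^2+3m_{i,t}^4\big]\le6\sum_t\mathbb E_0\big[S_{i,t}^2m_{i,t}^2\big]\le6\,\mathbb E_0\big[S_{i,T}^2Q_i\big].
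$$
Two applications of Cauchy–Schwarz give
$$
\mathbb E_0S_{i,T}^4\le36\,\mathbb E_0Q_i^2\le36\,\mathbb E_0\Big[T_i\sum_tm_{i,t}^4\Big].
$$

For every $x\in\mathcal X$, the average of $\langle v_h,x\rangle^4$ over $h$ is at most $N^{-2}+(3/p)^4=82/N^2$. Since $\mathbb P_0$ does not depend on $h$, a balanced learner satisfies
$$
\frac1{N^2}\sum_h\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\frac{246\,\tau^4}{N^2}\,\mathbb E_0\sum_iT_i^2\le\frac{492\,\tau^4T^2}{N^3}\le\frac12 .
$$
So the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_h)$ is at most $1/2$.

Let $W_h$ be the fraction of pairs $(t,i)$ with $x_t^i\in\{\pm v_h\}$. Since $\sum_hW_h=1$, the average of $\mathbb E_hW_h$ is at most $N^{-2}+1/2$. Every action outside $\{\pm v_h\}$ has regret at least $\tau(1-3/p)\ge\tau/2$. Hence some instance of the family has
$$
\mathbb E\,R(T)\ge\frac{\tau T}2\Big(\frac12-\frac1{N^2}\Big)\ge\frac{\tau T}5\ge\frac{N^{3/4}\sqrt T}{30}.\qquad∎
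$$
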